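# Confused Learning, Selective Memory, and Nash Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sonsino (1997) showed that myopic players who recognize patterns of length two reach a pure Nash equilibrium in every generic "simple" game. His players never forget. We determine how much they need to remember. With a fixed number n ≥ 3 of players and m strategies each, the worst-case answer is Θ(m/log m) patterns per player; with two players, one pattern is enough. No rule that best responds to remembered play can do with a smaller order of memory, and rules that keep only the latest observations need order m. The threshold for paths of polynomial length is m/log log m. Finally, in a game with c Cournot cycles the players need attend to only ⌊log₂ c⌋ + 1 situations at a time, and this bound is attained. *Journal of Economic Literature* Classification Numbers: C72, D83.

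## 1. INTRODUCTION

A player who forecasts from experience must keep some of that experience. This paper asks how much.

The setting is the confused learning model of Sonsino (1997). After a profile s is played, each player either expects s again or recalls some profile that followed s in the past and expects that. He then plays a best response. Sonsino proves that this search reaches a pure equilibrium in every generic *simple* game, that is, whenever each subgame closed under pure best responses contains a pure equilibrium. The players in that proof can recall every pair of consecutive profiles they have seen. With n players and m strategies each, there may be up to m^{2n} such pairs.

We give each player room for k pairs and let him forget at random. Our main result is that, for fixed n ≥ 3, the least k that guarantees convergence in all generic simple games has order m/log m. The lower bound holds for every rule under which beliefs rest on remembered play, even if the players know the game and coordinate on what to remember. Thus recognition of two-period patterns uses memory optimally, up to a constant factor.

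The closest earlier work on bounded memory is Hurkens (1995). His players best respond to beliefs based on the last T periods, and play settles in a minimal curb set. In a generic simple game such a set is a pure equilibrium, and a window T linear in m suffices for the argument. Young (1993, 1998) and Kets and Voorneveld (2008) study related window processes. We show that a linear window is also necessary. Selective memory therefore improves, by an unbounded factor, on every rule of this type.

Hart and Mas-Colell (2006) reach pure equilibria with two periods of recall, but their players try strategies at random, whether or not experience supports them. Lambson and Probst (2004) study learning by matching patterns, and Spiliopoulos (2012) finds experimental evidence of two-period pattern recognition. These two papers do not address the capacity question.

The rate m/log m comes from the pebble game of computer science. We use the theorems of Hopcroft, Paul, and Valiant (1977), Paul, Tarjan, and Celoni (1977), and Lengauer and Tarjan (1982) as they stand. Our part is to connect them to learning in both directions. The main obstacle is that a stored pattern is useless until play returns to its first profile, and returning consumes memory too.

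Section 2 gives two examples and Section 3 the model. Section 4 contains the main result. Section 5 counts the situations to which players must attend, and Section 6 concerns speed. Section 7 restores the recognition of long cyclic patterns, and Section 8 discusses limitations. All proofs are in the Appendix.

## 2. EXAMPLES

### 2.1. *One Pattern Resolves Miscoordination*

In the Battle of the Sexes, Cournot dynamics can alternate forever between (A, B) and (B, A). Suppose that the row player remembers that (A, B) was followed by (B, A). When (A, B) recurs, she expects column A and plays A. If her opponent makes the Cournot forecast, he also plays A, and they reach an equilibrium.

### 2.2. *Recent Memories Need Not Be Useful Ones*

Let m be prime. There is a primitive polynomial of the form x³ − βx − α over the field with m elements (Cohen, 1990). Consider three players who choose field elements and whose best responses are

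BR(s¹, s², s³) = (s², s³, αs¹ + βs²).

The zero profile is an equilibrium, and the other m³ − 1 profiles form one Cournot cycle. The only closed subgames are the equilibrium and the whole game, so the game is simple.

Players on the cycle who look back fewer than m³ − 1 periods never find a precedent for the current profile. They cycle forever. Yet a single pattern is enough. Let a be the predecessor of (0, 0, 1), and let player 3 keep the pair (a, (0, 0, 1)). When a recurs, this pair leads her to play 0, and the Cournot forecast leads the others to do the same.

## 3. THE MODEL: NOTATION AND DEFINITIONS

### 3.1. *The Stage Game*

The game Γ has n ≥ 2 players, each with at most m ≥ 2 pure strategies, and S denotes the set of pure profiles. All games are *generic*: player i has a unique best response BR^i(s) to each profile s. It does not depend on s^i. Write BR(s) for the profile of best responses. A fixed point of BR is a pure Nash equilibrium (PN). A cycle of BR of length at least two is a *Cournot cycle*, and c(Γ) is the number of these cycles.

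A *subgame* is a product X = X¹ × ⋯ × Xⁿ of nonempty strategy sets. It is *closed* if BR(X) ⊆ X. Following Sonsino, Γ is *simple* if every closed subgame contains a PN.

Logarithms are to base 2. Constants in asymptotic statements may depend on n.

### 3.2. *The Learning Process*

A *pattern* is a pair (s, y) of profiles. We call s its *cue* and y its *sequel*.

DEFINITION. *Route.* A route of length ℓ consists of profiles s₀, …, s_ℓ and sets of patterns M_t^i, with M₀^i empty, such that for each player i and each t < ℓ:

(R1) s_{t+1}^i = BR^i(y), where the forecast y satisfies y = s_t or (s_t, y) ∈ M_t^i;

(R2) M_{t+1}^i ⊆ M_t^i ∪ {(s_t, s_{t+1})}.

The *load* of the route is the largest size of any M_t^i. Its *width* is the largest number of distinct cues held at one date by all players together.

Routes along which nothing is forgotten are Sonsino's C sequences. Let κ(Γ) be the least k such that every profile has a route of load at most k to a PN. Define γ(Γ) in the same way, with width in place of load. Let κ(n, m) be the maximum of κ(Γ) over simple games.

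DEFINITION. *Confused learning with capacity k.* Memories start empty. In each period every player chooses a forecast allowed by (R1). After seeing the outcome, he chooses a memory of size at most k allowed by (R2). Given the past, choices are independent across players, and each allowed choice has probability at least some fixed ε > 0.

For example, all choices may be uniform. A player then needs to know only his own best responses.

PROPOSITION 3. *Confused learning with capacity k converges almost surely to a PN from every initial profile if and only if k ≥ κ(Γ).*

## 4. THE MEMORY NEEDED TO REACH PURE EQUILIBRIA

PROPOSITION 4.1. *For every m, κ(2, m) = 1. For every fixed n ≥ 3,*

κ(n, m) = Θ(m/log m).

*Moreover, κ(n, m) < 2nm for all n and m.*

To see the idea, fix a cue a. A pattern (a, y) lets player i play BR^i(y) whenever a occurs. He can acquire that option if each opponent already has the option of playing her part of y. Options therefore behave like pebbles on a graph: one can be acquired when its prerequisites are held, and it can be discarded and rebuilt later.

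After each acquisition, play has to come back to a. This may require a similar construction at another cue, which requires another, and so on. The proof shows that remembering about √m completed escapes limits the nesting to 2n levels.

The lower bound applies to much more general behavior.

DEFINITION. *Evidence-based play.* A sequence s₀, s₁, … is evidence-based with memory k if there are sets E_t^i of at most k profiles such that:

(E1) E₀^i ⊆ {s₀} and E_{t+1}^i ⊆ E_t^i ∪ {s_t, s_{t+1}};

(E2) s_{t+1}^i is a best response to some belief, possibly correlated, under which each opponent uses only strategies that she uses in E_t^i ∪ {s_t}.

It has *window T* if E_t^i always consists of the profiles of the last T dates.

Nothing is assumed about how memories and beliefs are selected. A route of load k is evidence-based with memory 2k.

PROPOSITION 4.2. *There is δ > 0 with the following property. For every n ≥ 3 and all large m, some simple game has an initial profile from which no evidence-based play with memory at most δm/log m reaches a PN.*

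The next result shows that this rate cannot be achieved by keeping the latest observations.

PROPOSITION 4.3. *In every simple game, some evidence-based play with window nm leads from any given profile to a PN. For n ≥ 3 and m ≥ 192, some simple game has an initial profile from which no evidence-based play with window at most m/40000 reaches a PN.*

## 5. THE NUMBER OF CUES

Width measures the number of situations for which the players must be on the lookout. In the construction behind Proposition 4.1 it may be of order √m. If load is not restricted, it can be far smaller, and there is an exact bound.

PROPOSITION 5. *If Γ is simple and c(Γ) ≥ 1, then*

γ(Γ) ≤ ⌊log c(Γ)⌋ + 1.

*For every d ≥ 0 there is a symmetric simple game with three players and 6·2^d − 3 strategies each, for which c(Γ) = 2^d and γ(Γ) = d + 1.*

In particular, for fixed n ≥ 3 the worst-case width is Θ(log m).

## 6. MEMORY AND THE SPEED OF LEARNING

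Sonsino's Lemma 4.1 gives a route of length about |S|², and the resulting bound on the expected waiting time is exponential. With perfect memory the wait is in fact polynomial.

PROPOSITION 6.1. *Let Γ be simple. Suppose that the players never forget, and that they independently choose each allowed forecast with probability at least ε. Then the expected time to reach a PN is at most nm|S|ε^{−n}.*

For uniform forecasts ε ≥ 1/|S|, so the bound is polynomial in m when n is fixed. This speed cannot be combined with minimal memory.

PROPOSITION 6.2. *Fix n ≥ 3.*

(a) *In every simple game, each profile has a route to a PN of load O(m/log log m) and length m^{O(1)}.*

(b) *If k(m) = o(m/log log m), there are simple games and initial profiles from which every evidence-based play with memory k(m) takes m^{ω(1)} periods to reach a PN, if it reaches one at all.*

## 7. A GENERALIZATION: CYCLIC PATTERNS

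Sonsino's Proposition 5.2 adds a second mode of behavior. Call a finite sequence p of profiles *basic* if it is not a repetition of a shorter sequence. Each basic p of length l(p) ≤ L has a threshold T_p, common to all its cyclic shifts. When the history ends one step short of T_p repetitions of p, the players recognize p and best respond to the missing term. We now let them follow confused learning with capacity k at all other histories. The record needed to detect cycles is not counted in k.

PROPOSITION 7. *Let Γ be simple and k ≥ κ(Γ). If the thresholds are large enough, given Γ and L, then play almost surely converges to the repetition of a fixed finite sequence of pure equilibria.*

## 8. DISCUSSION

With three or more players there are three distinct memory scales. Order m/log m makes equilibrium reachable, order m/log log m makes it reachable by a short path, and order m is needed when memory is governed by recency. With two players a single pattern is always enough.

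These are worst-case results. The hard games are artificial, and the constants are not optimized. Proposition 6.2(a) asserts only that short routes exist; we do not claim that random forgetting finds them quickly. We have also not determined whether the factor n in the bound 2nm is necessary.

## APPENDIX: PROOFS OMITTED IN THE TEXT

### A.1. *Results on Pebbling*

A *pebbling* of a vertex z in a directed acyclic graph starts with no pebbles. A move either removes a pebble or places one on a vertex all of whose parents hold pebbles. The last move places a pebble on z. The *space* is the largest number of pebbles present at once, and the *time* is the number of placements.

Call an acyclic graph an (N, d)-graph if it has at most N vertices and in-degree at most d. The following statements hold for large N. The positive constants C_d, C, and η do not depend on N or σ.

(P1) Every vertex of an (N, d)-graph has a pebbling of space at most C_d N/log N (Hopcroft, Paul, and Valiant, 1977).

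(P2) Some vertex of some (N, 2)-graph requires space at least ηN/log N (Paul, Tarjan, and Celoni, 1977).

(P3) If C_d N/log N ≤ σ ≤ N, every vertex of an (N, d)-graph has a pebbling of space at most σ and time at most σ·2^{2^{C_d N/σ}} (Lengauer and Tarjan, 1982).

(P4) If CN/log N ≤ σ ≤ ηN, some (N, 2)-graph has a vertex for which every pebbling of space at most σ takes time at least 2^{2^{ηN/σ}} (Lengauer and Tarjan, 1982).

Nordström (2015) surveys this subject.

### A.2. *Proof of Proposition 3*

Every finite realization of the process is a route of load at most k. This proves necessity.

For sufficiency, choose a route of load at most k from each profile to a PN, and let ℓ bound their lengths. The players can follow the chosen route whatever they currently remember, because its first move uses the Cournot forecast and (R2) lets them discard all old patterns. They do so with probability at least ε^{2nℓ}. Hence some PN s* is reached almost surely. At the first visit no stored pattern has cue s*. Thereafter the only such pattern that can be stored is (s*, s*), so play stays at s*. ∎

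### A.3. *The Upper Bounds*

Fix a simple game. Extra patterns never forbid a move. The players can therefore follow any route while holding other patterns in reserve, and they can discard the route's own patterns when it ends.

Call a directed graph H on S *admissible* if it contains all arcs s → BR(s) and the only arc out of a PN is its loop. A *trap* of H is a strongly connected component that no arc leaves and that contains no PN. Every profile has a path to a PN or to a trap.

We shall pebble (nm + 1, n)-graphs in which every vertex except the target belongs to a player, and each player owns at most m − 1 nonsource vertices. Let h ≥ 1 and τ be such that every such graph has a pebbling of time at most τ in which no player ever has more than h nonsource vertices pebbled. Three choices are available:

(i) h = m − 1, by pebbling in topological order;

(ii) h = O(m/log m), by (P1);

(iii) h = O(m/log log m) and τ = O(m²), by (P3) with N = nm + 1 and σ = ⌈C_n N/log log N⌉.

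The first lemma uses Sonsino's idea of spanning a subgame at a fixed cue.

LEMMA A.1. *Let H be admissible and let a lie in a trap of H. There is a profile x from which a is not reachable in H, and a way to lead play from a to x, with the following properties.*

(a) *It consists of at most τ single moves from a, each except the last followed by a walk back to a along a path of H.*

(b) *Apart from what the walks use, each player holds at most h patterns, all with cue a.*

(c) *The last move, from a to x, uses at most one pattern per player.*

*Proof.* Let U be the set of profiles from which a is reachable in H. It contains BR(a) and no PN.

Put X₀ = {BR(a)}. If the subgame X_j lies in U, then it contains no PN and so is not closed. Choose y ∈ X_j and i such that α = BR^i(y) ∉ X_j^i, and form X_{j+1} by adding α to X_j^i. Record a vertex (i, α) with parents (l, y^l), l ≠ i. The vertices (i, BR^i(a)) are the sources.

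Stop at the first J for which X_J is not contained in U. Choose x ∈ X_J \ U and add a target with parents (l, x^l), l = 1, …, n. This is a graph of the kind described above. Take a pebbling with parameters h and τ.

Represent a pebble on a nonsource vertex (i, α) by a pattern in i's memory with cue a and a sequel to which α is his best response. Sources need no pattern, since the Cournot forecast supplies them. Thus every pebbled strategy can be played after a. Removing a pebble means discarding its pattern.

To place a pebble on a nonsource vertex (i, α), recorded from y ∈ X_j, let each l ≠ i play y^l and let i play BR^i(a). The outcome y′ lies in X_j ⊆ U. It agrees with y outside coordinate i, so BR^i(y′) = α. Player i stores (a, y′), and play walks back to a. When the target is to be pebbled, the players play x. ∎

Say that an admissible graph has *cost* (k, w, ℓ) if each arc s → y is realized by a route from s to y with load at most k, width at most w, and length at most ℓ. The next lemma merges traps in rounds, as components are merged in Borůvka's (1926) spanning tree algorithm.

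LEMMA A.2. *Suppose that H has cost (k, w, ℓ) and c traps, and let q ≥ 1. There is an admissible graph H′ with at most c/(q + 1) traps and cost*

(k + h + q − 1, w + q, q(τ + 1)|S|ℓ).

*Proof.* Fix a trap of H and a profile a₁ in it, and put H₁ = H. For j = 1, …, q, proceed as follows. Apply Lemma A.1 to H_j and a_j, obtaining x_j. Let H_{j+1} be H_j together with the arc a_j → x_j. Follow a path of H_{j+1} from x_j to a profile a_{j+1} that is a PN or lies in a trap of H_{j+1}. Stop if it is a PN.

The profile a_j is not reachable from x_j in H_{j+1}, since a shortest such path would not use the new arc. So no trap of H_{j+1} contains a_j. Every trap of H_{j+1} is therefore a trap of H_j other than the one containing a_j. It follows that either the construction ends at a PN, or a₁, …, a_{q+1} lie in distinct traps of H.

The construction can be carried out by one route. After stage j each player keeps the pattern, if any, that he used for the move a_j → x_j. That arc can then be crossed in one period. During the application of Lemma A.1 in stage j, a player holds at most j − 1 kept patterns, h patterns representing pebbles, and k patterns for the arc of H being crossed. On the path to a_{j+1} he holds at most j + k. So the load is at most k + h + q − 1.

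The cues held at any date are among a₁, …, a_q and at most w others. All paths can be taken to have fewer than |S| arcs, so a stage lasts at most (τ + 1)|S|ℓ periods.

Perform the construction separately for each trap of H, and form H′ by adding to H all the arcs a₁ → a_j so obtained. This graph is admissible and has the stated cost. A trap of H′ contains a trap of H, and hence contains all the corresponding a_j. None of them is then a PN, so it contains at least q + 1 traps of H. Distinct traps of H′ are disjoint, which gives the count. ∎

The graph of Cournot arcs has cost (0, 0, 1) and c(Γ) < mⁿ traps. Apply Lemma A.2 r times, where (q + 1)^r > c(Γ). No trap remains. Hence every profile has a route to a PN with

load ≤ r(h + q − 1), width ≤ rq, length ≤ |S|·[q(τ + 1)|S|]^r. (∗)

Four upper bounds follow from (∗).

- Taking q = m − 1, r = n, and choice (i) gives κ(n, m) < 2nm.
- Taking q = ⌈√m⌉, r = 2n, and choice (ii) gives κ(n, m) = O(m/log m).
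- The same q and r with choice (iii) give Proposition 6.2(a).
- Taking q = 1 and r = ⌊log c(Γ)⌋ + 1 gives the inequality in Proposition 5.

*Two players.* Regard each best response as a function of the opponent's strategy. If Z is a cycle of BR¹∘BR², then Z × BR²(Z) is closed. It contains a PN, so Z is a single point. The same holds for BR²∘BR¹. Consequently BR(BR(s)) = s for every s on a Cournot cycle.

Follow Cournot dynamics to a PN or to such an s. In the second case let player 1 store (s, BR(s)). When s recurs, player 1 uses this pattern and plays s¹, while player 2 plays BR²(s¹). This is a PN. Thus κ(2, m) ≤ 1, and the Cournot cycle of Example 2.1 shows that κ(2, m) ≥ 1.

### A.4. *The Lower Bounds on Memory*

Let G be an acyclic graph of in-degree at most 2 with target z. Delete all vertices other than z and its ancestors, and number the rest 1, …, N in topological order, so that z = N. We build a three-player game Γ(G). Any further players have a single strategy.

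Each of the three players has the following 3N + 1 strategies, ordered as shown:

b₀ < b₁ < ⋯ < b_N < 1′ < 1 < 2′ < 2 < ⋯ < N′ < N.

Let p₁(v) and p₂(v) be the parents of vertex v. A missing first parent is replaced by b₀, and a missing second parent by b₁. Define

- g(b_v, b_v) = b_{v+1} for 0 ≤ v < N;
- g(p₁(v), b_v) = v′ and g(v′, p₂(v)) = v for 1 ≤ v ≤ N;
- g(z, z) = z.

The listed argument pairs are distinct. Put g = b₀ at all other pairs. Player i receives 1 if s^i = g(s^{i+1}, s^{i+2}), with indices modulo 3, and 0 otherwise. This game is generic.

LEMMA A.3. *Γ(G) is simple, and (z, z, z) is its only PN.*

*Proof.* The profile (z, z, z) is a PN, and each PN is a closed subgame. So it suffices to show that every closed subgame X contains (z, z, z). If z belongs to two factors of X, it belongs to the third, and we are done.

Otherwise, by cyclic symmetry, let the largest strategy occurring in X belong to X¹. Except at (z, z), the value of g is either b₀ or larger than both arguments. The best responses of players 2 and 3 to a profile of X in which player 1 uses this largest strategy must therefore be b₀. Closure now gives, in turn,

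b₁ = g(b₀, b₀) ∈ X¹, 1′ = g(b₀, b₁) ∈ X², b₀ = g(1′, b₀) ∈ X¹.

The set X¹ ∩ X² ∩ X³ thus contains b₀, and it is closed under g. By induction along the order, it contains every strategy. ∎

A strategy's expected payoff is the probability that it equals the value of g. Hence every best response to a belief equals g(α, β) for some pair (α, β) in the support of that belief. In the rest of this section play starts at (b₀, b₀, b₀).

LEMMA A.4. *If an evidence-based play with memory k reaches the PN at date t, then z has a pebbling of space at most 9k + 6 and time at most 3t.*

*Proof.* Call a strategy *present* at date u if one of the three players uses it in s_u or in a profile of E_u¹ ∪ E_u² ∪ E_u³. Let P_u be the set of vertices v such that v is present, or some w′ with p₁(w) = v is present. Then P₀ is empty and |P_u| ≤ 9k + 3.

Let v ∈ P_{u+1} \ P_u. By (E1), the strategy responsible for v is played at date u + 1. It cannot be a strategy w′ with p₁(w) = v, since playing w′ requires v to be present at date u. So v itself is played. It does not arise as g(z, z), because that too requires v to be present at date u. Hence it arises as g(v′, p₂(v)), and all parents of v lie in P_u.

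We can therefore pass from P_u to P_{u+1} by at most three legal placements followed by removals. Finally, z ∈ P_t. ∎

*Proof of Propositions 4.1, 4.2, and 6.2(b).* Take N = ⌊(m − 1)/3⌋. Applying Lemmas A.3 and A.4 to the graph in (P2) shows that reaching the PN requires 9k + 6 ≥ ηN/log N. This proves Proposition 4.2. Since a route of load k is evidence-based with memory 2k, it also completes Proposition 4.1.

For Proposition 6.2(b), use the graph in (P4) with σ = max{9k(m) + 6, ⌈CN/log N⌉}. Then N/σ = ω(log log N), and Lemma A.4 gives 3t ≥ 2^{2^{ηN/σ}} = m^{ω(1)}. ∎

*Proof of Proposition 4.3.* The first claim follows by an enlargement argument of the kind used by Hurkens. As long as the window contains the whole history, let X^i be the set of i's best responses to the profiles played so far. Any profile of X can be played next. If X contains no PN, it is not closed, and playing some y ∈ X with BR(y) ∉ X enlarges it. There are at most n(m − 1) enlargements, so a window of nm suffices.

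For the second claim, let J be the largest integer with 192·2^J ≤ m. Take layers V₀ = {z}, V₁, …, V_J, with |V_j| = 2^j. For j < J, make each v ∈ V_j the root of its own complete binary tree of depth 6, with arcs directed toward the root. Identify the 64 leaves with members of V_{j+1}, not necessarily distinct, called the *inputs* of v. The resulting graph G has in-degree at most 2 and fewer than 64·2^J vertices. So Γ(G) has at most m strategies per player.

The inputs can be chosen so that every W ⊆ V_j with |W| ≥ 2^j/16 has more than 2^j distinct inputs. This is the usual random argument for expanders (Pinsker, 1973). Choose the inputs independently and uniformly. Given W and a set Y ⊆ V_{j+1} of size 2^j, all inputs of W fall in Y with probability 2^{−64|W|} ≤ 2^{−4·2^j}. There are at most 2^{3·2^j} pairs (W, Y). Hence a suitable choice exists for each layer.

Suppose that a play with window T reaches the PN. Let a vertex v be played at date t, for the first time if v = z. By the definition of g, each parent of v was played during the 2T dates before t.

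We claim that, for each j, some interval of 2T dates contains plays of at least 2^j/16 distinct members of V_j. For j = 0, use the first play of z. Given the claim for j, descend the trees of depth 6. More than 2^j inputs are played in the given interval or in the six intervals of the same length before it. One of these seven intervals contains more than 2^j/7 > 2^{j+1}/16 of them, which proves the claim.

At most three vertices are played at each date. Thus 6T ≥ 2^J/16. Since 2^J > m/384, we get T > m/40000. ∎

### A.5. *The Lower Bound in Proposition 5*

Take a complete binary tree of height d. The three players have the same strategies:

- two *resting* strategies u⁺ and u⁻ for each leaf u;
- two *transit* strategies Q′ and Q″ for each node Q other than the root;
- one further strategy ∗.

There are 6·2^d − 3 in all. For each nonroot Q, choose a resting strategy ρ(Q) at a leaf of the subtree of Q's sibling. Define a map ν that exchanges u⁺ and u⁻, sends Q′ to Q″ and Q″ to ρ(Q), and fixes ∗.

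Rank the nonresting strategies linearly so that ∗ is highest, the strategies of nodes of greater height are above those of nodes of smaller height, and Q″ is above Q′. Define a symmetric function g as follows.

- If α or β is nonresting, apply ν to the highest-ranked nonresting argument.
- If α = β is resting, put g(α, β) = ν(α).
- If α ≠ β are resting, let Q be the lowest node whose subtree contains both of their leaves. Put g(α, β) = Q′, or ∗ if Q is the root.

A player receives 1 for choosing g of the other two players' strategies, and 0 otherwise. Note that g(α, α) = ν(α) for every α.

*Step 1: There are 2^d Cournot cycles.* We show that every Cournot path reaches a unanimous profile. A profile of resting strategies is either unanimous or followed by a profile containing a nonresting strategy. In a profile of the latter kind, at least two players see the highest-ranked strategy and respond alike. So, up to a permutation, the path reaches some (α, β, β). Its successor is (ν(β), g(α, β), g(α, β)). There are three cases.

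1. If g(α, β) = ν(β), the successor is unanimous.
2. If α and β are distinct resting strategies, the successor falls under case 1.
3. Otherwise the successor is (ν(β), ν(α), ν(α)). If α = ∗, it falls under case 1. If not, two consecutive steps of this kind leave only resting strategies, and case 1 or 2 applies.

The cycles of BR therefore correspond to those of ν. They are one two-cycle for each leaf and the unique PN (∗, ∗, ∗).

*Step 2: The game is simple.* Let X be closed. The set Y = X¹ ∩ X² ∩ X³ is closed under g. By Step 1 it contains ∗ or some pair u⁺, u⁻. Suppose Y contains two distinct resting strategies whose lowest common node Q is not the root. Then it contains Q′, Q″, and ρ(Q). It therefore contains two resting strategies whose lowest common node is the parent of Q. Climbing to the root gives ∗ ∈ Y.

*Step 3: Width d + 1 is necessary.* The argument resembles the lower bound for pebbling a binary tree (Paterson and Hewitt, 1970). Let A(Q) consist of the resting strategies in Q's subtree and the transit strategies of the nodes strictly below Q. Put R(Q) = A(Q)³. Call a profile *held* at a date if it is the cue of a pattern that some player then remembers. Call a date *Q-fresh* if the current profile is unanimous, resting, and in R(Q), and no profile of R(Q) is held.

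CLAIM. *Let Q have height j. If a route leaves R(Q) after a Q-fresh date, then at some date from the fresh date on, and before it first leaves, at least j + 1 profiles of R(Q) are held.*

If Q is a leaf and no profile of R(Q) is ever held, play alternates between two unanimous profiles of R(Q). This proves the claim for j = 0.

Let j ≥ 1, and let Q₀ and Q₁ be the children of Q. Suppose that, from the fresh date on, at most j profiles of R(Q) are held as long as play remains in R(Q). The Q-fresh date is fresh for one of the children. We show that, after such a date, play remains in R(Q) until the route ends or a date fresh for the other child arrives. Repeating this shows that play never leaves R(Q), which proves the claim.

Start at a Q₀-fresh date, and suppose that play first leaves R(Q₀) at date t. By induction, j profiles of R(Q₀) are held at some intervening date. At that date no other profile of R(Q) can be held. All patterns stored from then through date t have cues in R(Q₀). Hence no profile of R(Q) \ R(Q₀) is held at date t.

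Any pattern used in the move to s_t was stored after the Q₀-fresh date and before date t. Its sequel is thus in R(Q₀). Since g maps A(Q₀)² into A(Q₀) ∪ {Q₀′}, the profile s_t has all its coordinates in this set, and at least one equals Q₀′.

So s_t lies in R(Q) \ R(Q₀) and is not held, which forces s_{t+1} = BR(s_t). This profile has two coordinates equal to Q₀″ and a third in A(Q₀) ∪ {Q₀′, Q₀″}. It lies in R(Q) \ R(Q₀) and differs from s_t, so it is not held either. Every player sees Q₀″, and therefore s_{t+2} = (ρ(Q₀), ρ(Q₀), ρ(Q₀)). This profile lies in R(Q₁), and no profile of R(Q₁) is held. Thus t + 2 is Q₁-fresh, as required.

Now apply the claim to the root, starting from a unanimous resting profile. The PN lies outside R(root), so γ(Γ) ≥ d + 1. The upper bound gives equality. ∎

### A.6. *Proof of Proposition 6.1*

For each profile s, let X^i(s) be the set of i's best responses to s and to the sequels of s observed so far. Put Φ = Σ_s Σ_i |X^i(s)|. This quantity never decreases, and it can increase at most n(m − 1)|S| times.

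When the current profile is s, each profile of the subgame X(s) is played next with probability at least εⁿ. If X(s) contains no PN, it contains some y with BR(y) ∉ X(s), and playing y increases Φ. So in every period, with conditional probability at least εⁿ, either a PN is played or Φ increases. A PN is reached within n(m − 1)|S| + 1 ≤ nm|S| such events, and the expected wait for each is at most ε^{−n}. ∎

### A.7. *Proof of Proposition 7*

We follow the plan of Sonsino's proof of his Proposition 5.2. Choose routes and ℓ as in Section A.2, put K = ℓ + L, and assume T_p·l(p) ≥ K + 3L for every p. By his Lemmas 5.2.2 and 5.2.3, a recognized sequence of equilibria is repeated forever, and any other recognized sequence is contradicted within L periods.

From any state, the players may follow the chosen route and then repeat its endpoint until some recognition occurs. Thus some p is recognized within a bounded time, with probability bounded away from zero. If p consists of equilibria, play converges. Otherwise it is contradicted at some date t, so that s_t ≠ s_{t−l}, where l = l(p).

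The next K moves are made without recognition. Indeed, suppose that a sequence of length l′ is recognized from the history through date t + j, with 0 ≤ j < K. Then the play at dates t − 2L, …, t has period l′, while the play at dates t − 2L, …, t − 1 has period l. This gives

s_t = s_{t−l′} = s_{t−l′−l} = s_{t−l},

a contradiction.

With probability bounded away from zero, the players use these moves to follow a route to a PN s* and to repeat s* L times. As long as they keep repeating it, the only basic sequence they can recognize is s* itself. They recognize it after boundedly many further repetitions. The conditional probability of convergence is therefore bounded away from zero after every history, and Lévy's zero-one law completes the proof. ∎

## REFERENCES

Borůvka, O. (1926). "O jistém problému minimálním." *Práce Moravské Přírodovědecké Společnosti* **3**, 37–58.

Cohen, S. D. (1990). "Primitive Elements and Polynomials with Arbitrary Trace." *Discrete Math.* **83**, 1–7.

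Hart, S., and Mas-Colell, A. (2006). "Stochastic Uncoupled Dynamics and Nash Equilibrium." *Games Econ. Behav.* **57**, 286–303.

Hopcroft, J., Paul, W., and Valiant, L. (1977). "On Time versus Space." *J. ACM* **24**, 332–337.

Hurkens, S. (1995). "Learning by Forgetful Players." *Games Econ. Behav.* **11**, 304–329.

Kets, W., and Voorneveld, M. (2008). "Learning to Be Prepared." *Int. J. Game Theory* **37**, 333–352.

Lambson, V. E., and Probst, D. A. (2004). "Learning by Matching Patterns." *Games Econ. Behav.* **46**, 398–409.

Lengauer, T., and Tarjan, R. E. (1982). "Asymptotically Tight Bounds on Time-Space Trade-offs in a Pebble Game." *J. ACM* **29**, 1087–1130.

Nordström, J. (2015). "New Wine into Old Wineskins: A Survey of Some Pebbling Classics with Supplemental Results." Mimeo. KTH Royal Institute of Technology.

Paterson, M. S., and Hewitt, C. E. (1970). "Comparative Schematology." In *Record of the Project MAC Conference on Concurrent Systems and Parallel Computation*.

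Paul, W., Tarjan, R. E., and Celoni, J. R. (1977). "Space Bounds for a Game on Graphs." *Math. Systems Theory* **10**, 239–251.

Pinsker, M. S. (1973). "On the Complexity of a Concentrator." In *7th International Teletraffic Congress*, Stockholm.

Sonsino, D. (1997). "Learning to Learn, Pattern Recognition, and Nash Equilibrium." *Games Econ. Behav.* **18**, 286–331.

Spiliopoulos, L. (2012). "Pattern Recognition and Subjective Belief Learning in a Repeated Constant-Sum Game." *Games Econ. Behav.* **75**, 921–935.

Young, H. P. (1993). "The Evolution of Conventions." *Econometrica* **61**, 57–84.

Young, H. P. (1998). *Individual Strategy and Social Structure*. Princeton, NJ: Princeton Univ. Press.
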